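# Counterfactuals in Flatland: A Planar Current Cannot Hide "What If"

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boat crosses a hidden current, and we ask where another command would have taken it. Balestriero, LeCun and Varaku answer by residual reuse, whose squared error over a transition of duration $h$ is $O(h^4)$, and prove that unpaired data cannot uniformly improve this rate. Their boat moves in a plane, but their lower bound is built in three dimensions. We show that the third dimension is essential. For steady incompressible planar currents whose velocity at a point determines the disturbance, unpaired endpoint laws identify every individual counterfactual exactly. The current is nonparametric, and the disturbance may have any law with four moments, including an isotropic Gaussian, the uniform law on a disk, or a singular law. There is no genericity, monotonicity or optimal-transport assumption. On compact classes, the minimax counterfactual risk at a fixed short duration tends to zero with the number of transitions. In every dimension $d\ge3$, under the same assumptions, it remains at least $\frac{2}{d+2}\sin^4h$.

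## 1 Introduction

A world model trained on logged transitions learns where each action leads. It does not see which outcomes of two different actions belong to the same event. This missing *coupling* is what an individual counterfactual requires.

Balestriero, LeCun and Varaku [1] obtain an approximate coupling from physics. Their example is a boat with position $Y$, commanded velocity $a$ and a hidden current $b$:
$$\dot Y=a+b(Y,\varepsilon).\tag{1}$$
The command and the disturbance $\varepsilon$ enter through separate channels, so the observed residual can be reused under another command with squared error $O(h^4)$. To show that this rate is optimal, they construct two worlds with equal factual laws and different counterfactuals. In both, the current twists around an axis, to the left in one world and to the right in the other.

Such a screw needs three dimensions, and the boat has two. This suggests a question: *can a planar current hide its counterfactuals at all?*

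At first sight it can. At each position, one may relabel the disturbance by any map that preserves its law, and the plane has infinitely many such maps. We prove that, in a steady incompressible current that separates disturbances, every relabeling that varies with position changes the factual laws. If two planar worlds $(b,\nu)$ and $(\tilde b,\tilde\nu)$ have the same factual laws, then a single map $G$, independent of position and action, satisfies
$$\boxed{\ \tilde b(s,G\varepsilon)=b(s,\varepsilon),\qquad G_\#\nu=\tilde\nu.\ }\tag{2}$$

We make three contributions.

- **First**, we prove (2) for every planar world of Definition 1, from five Taylor coefficients of the endpoint law (Theorem 4).
- **Second**, we show that the result fails in every higher dimension, and in the plane without separation. Both failures come from one reflection symmetry (Propositions 2 and 3).
- **Third**, we deduce that planar counterfactuals are uniformly learnable from finitely many unpaired transitions (Corollary 5).

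## 2 Three Dimensions Can Hide a Mirror Image

### 2.1 Worlds and Their Factual Laws

**Definition 1 (World).** A *world* in $\mathbb R^d$ is a pair $M=(b,\nu)$. The current $b:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is smooth, and $\varepsilon$ has law $\nu$ with a finite fourth moment. For some $L\geq1$ and all $s,\varepsilon,\varepsilon'$:

- **(W1)** $\operatorname{div}_s b=0$;
- **(W2)** $|b(s,\varepsilon)|+\|D_sb(s,\varepsilon)\|\le L(1+|\varepsilon|)$;
- **(W3)** $L^{-1}|\varepsilon-\varepsilon'|\le|b(s,\varepsilon)-b(s,\varepsilon')|\le L|\varepsilon-\varepsilon'|$.

The lower bound in (W3) is the separation condition of [1], imposed uniformly in the source. One example is a random mean flow with eddies, $b=\varepsilon+\eta(s,\varepsilon)$. Here $\eta$ may be any smooth divergence-free field with $\eta$ and $D_s\eta$ bounded and $\|D_\varepsilon\eta\|\le\frac12$.

Let $Y_h(s,a)$ be the solution of (1) at time $h$, started at the source $s$. The *factual laws* are the separate laws of the variables $Y_h(s,a)$. Counterfactuals concern their joint law under a shared $\varepsilon$.

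### 2.2 Endpoints Do Not Reveal Handedness

Call a random current *homogeneous* if its law is invariant under translations of $s$.

**Proposition 2 (Reflection is invisible).** *Let $b$ be a homogeneous, divergence-free random field on $\mathbb R^d$ with smooth Lipschitz realizations. Then $b(s)$ and $b(-s)$ have the same factual laws at every source, action and duration.* (Proof in Appendix A.1.)

This follows from the volume-preservation argument behind the stationarity of Lagrangian velocities, which goes back to Lumley [10]; see also [11]. We use it to build counterexamples.

**Proposition 3 (Dimension and separation are both needed).**

*(i) For $d\ge3$, write $\varepsilon=(\varepsilon_1,\zeta,\varepsilon_*)\in\mathbb R\times\mathbb C\times\mathbb R^{d-3}$, uniform on the unit ball. The worlds*
$$b_\pm(s,\varepsilon)=(\varepsilon_1,\ e^{\pm is_1}\zeta,\ \varepsilon_*)$$
*have the same factual laws. For $0<h<\pi$, any estimator of $Y_h(0,e_1)$ from these laws and the observed $Y_h(0,-e_1)$ has squared risk at least $\frac2{d+2}\sin^4h$ in one of them.*

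*(ii) For $d=2$, without the lower bound in (W3), two worlds can share their factual laws and have different laws of the individual treatment effect.* (Proof in Appendix A.1.)

Part (i) adapts the rotation construction of [1, Appendix E.5]. Our version is homogeneous, is actuated in every direction, and satisfies Definition 1.

### 2.3 Earlier Identification Results Select a Coupling or Require Asymmetry

**Structured mechanisms.** Bijectivity alone does not identify vector-valued counterfactuals [2]. One remedy restricts the mechanism to triangular monotone maps or to gradients of convex functions [3, 4]. Such a restriction selects a single transport between given marginals. The flow of (1) need not have either form.

**Heterogeneity and anisotropy.** Covariates identify counterfactuals when they change the disturbance law enough [5, 6]. Without such heterogeneity, any outcome can be the counterfactual in a general bijective model [6]. For planar world models, Ning [7] identifies an action-dependent rotation from an anisotropic covariance, and shows that spherical disturbances can conceal it. Our disturbance law is the same at every source and may be spherical.

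**Dynamics from marginals.** A vector field or a diffusion can be recovered from sufficiently varied, or generic, evolving densities [8, 9]. There the unknown is one dynamical law. Here every event has its own vector field, and only mixtures over these fields are observed.

## 3 In the Plane, Factual Laws Identify Every Counterfactual

Fix $h_0>0$ and a set of actions $\mathcal A\subset\mathbb R^2$ on which no nonzero polynomial of degree at most four vanishes identically. Fifteen actions in general position suffice, as do all headings at three speeds.

**Theorem 4 (Planar rigidity).** *Suppose two worlds $(b,\nu)$ and $(\tilde b,\tilde\nu)$ in $\mathbb R^2$ give $Y_h(s,a)$ the same law for all $s\in\mathbb R^2$, $a\in\mathcal A$ and $0<h\le h_0$. Then there is a diffeomorphism $G$ of $\mathbb R^2$ such that (2) holds for all $s$ and all $\varepsilon\in\operatorname{supp}\nu$.* (Proof in Section 3.3.)

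The two worlds therefore agree on the joint law of all potential outcomes, including those of unlogged actions, long durations and time-varying commands.

Because the theorem has no exceptional worlds, it yields a minimax statement. Fix $L\ge2$ and constants $L_j\ge1$. Let $\mathcal C_d$ contain the worlds with constant $L$, with $|\varepsilon|\le1$ almost surely, and with $|\partial^jb|\le L_j(1+|\varepsilon|)$ for every multi-index $j$. The log consists of $n$ independent transitions. Each has a fresh disturbance and an independent triple $(s,a,h)$, drawn from a fixed law with full support in $\mathbb R^d\times\mathcal A\times(0,h_0]$. When $d\ge3$, any $\mathcal A\subset\mathbb R^d$ is allowed.

**Corollary 5 (The minimax floor begins in dimension three).** *Let $\mathcal R_n(d,h)$ be the minimax squared risk over $\mathcal C_d$ for predicting $Y_h(0,e_1)$ from the log and the same event's outcome $Y_h(0,-e_1)$. There is $h_*>0$ such that, for every fixed $0<h\le h_*$,*
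$$\lim_{n\to\infty}\mathcal R_n(2,h)=0,\qquad \inf_n\mathcal R_n(d,h)\ge\frac{2}{d+2}\sin^4h\quad(d\ge3).$$
*The planar limit also holds for any other fixed source and action pair, with a corresponding $h_*$.* (Proof in Appendix A.6.)

### 3.1 Holding Station Reveals Part of the Current's Gradient

From now on $d=2$. By (W3), $b(s,\cdot)$ is a diffeomorphism, so each pair $(s,u)$ has a unique *label* $\varepsilon$ with $b(s,\varepsilon)=u$. Define
$$\mu_s=\operatorname{Law}\,b(s,\varepsilon),\qquad \Gamma\big(s,b(s,\varepsilon)\big)=D_sb(s,\varepsilon),\qquad W=\det\Gamma .$$
The matrix $\Gamma$ is smooth and traceless, and $\|\Gamma(s,u)\|\le C(1+|u|)$. It says how the current of one event changes with position, so it encodes the coupling.

For a matrix field $F$, write $(\operatorname{div}F)_j=\sum_i\partial_{u_i}F_{ij}$. Differentiating $\mathbb Ef(b(s,\varepsilon))$ in $s$, for a test function $f$, gives
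$$\nabla_s\mu_s+\operatorname{div}(\Gamma\mu_s)=0.\tag{3}$$
Call $(s,u)$ *regular* if $\mu_s$ has a smooth positive density $\mu$ near $u$. This holds exactly when $\nu$ has such a density near the label. Regularity therefore depends only on the label, and $\mu$ is jointly smooth near a regular point.

The factual laws give the law of the average drift $V_h=(Y_h(s,a)-s)/h-a$.

**Lemma 6 (Five coefficients).** *There are distributions $q_k(s,a)$, polynomial in $a$ of degree at most $k$, with $q_0=\mu_s$ and*
$$\mathbb Ef(V_h)=\sum_{k=0}^4h^k\langle q_k(s,a),f\rangle+o(h^4)\qquad\text{for all }f\in C_c^\infty(\mathbb R^2).$$
(Proof in Appendix A.2.)

The logged actions thus determine $q_0,\dots,q_4$ at every action. In particular, we may take $a=-u$, the command that holds the boat still against a current $u$.

**Lemma 7 (Holding station).** *Let $(s,u)$ be regular and $a=-u$. Then $q=\sum_{k\le4}h^kq_k$ is smooth near $u$, and*
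$$q(u)=\mu\Big(1+\frac{h^2}{12}W+O(h^4)\Big).\tag{4}$$
*If $W(s,u)=-\lambda^2\neq0$, with $\lambda$ real or imaginary, then*
$$\nabla\log q(u)=\frac{\lambda h}{2}\coth\frac{\lambda h}{2}\,\nabla_u\log\mu+\frac h2\nabla_s\log\mu+\frac{h^3}{24}\nabla_sW-\frac{h^4}{120}\Gamma^{\top}\nabla_sW+O(h^5).\tag{5}$$
(Proof in Appendix A.2.)

Now take two worlds as in Theorem 4. They share $\mu_s$. Put $H=\tilde\Gamma-\Gamma$.

**Lemma 8 (What equivalent worlds share).** *We have $W=\tilde W$ on $\operatorname{supp}\mu_s$. At regular points with $W\ne0$, we also have $H^\top\nabla_sW=0$.* (Proof in Appendix A.2.)

### 3.2 Two Equivalent Worlds Differ by a Self-Stress

Let $J$ be the rotation by $90^\circ$, and write $e^\perp=Je$. A traceless $2\times2$ matrix becomes symmetric when multiplied by $J$. By (3), $HJ\mu_s$ is therefore a symmetric, divergence-free field on the plane of velocities. In mechanics such a field is a *self-stress*, the stress in a body at equilibrium under no load.

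Nonzero self-stresses are plentiful. The next two lemmas show that this one has a special form.

**Lemma 9 (The stress is the same at every source).** *The matrix-valued measure $N=H(s,\cdot)\mu_s$ does not depend on $s$.* (Proof in Appendix A.3.)

**Lemma 10 (The stress consists of straight bars).** *Fix $s_0$. The set*
$$U=\{u\in\operatorname{supp}\mu_{s_0}:\det H(s_0,u)\ne0\}$$
*is open. On each of its components there are constant unit vectors $e,\tilde e$ such that $\Gamma(s_0,\cdot)J$ is a scalar function times $ee^\top$, and $\tilde\Gamma(s_0,\cdot)J$ is a scalar function times $\tilde e\tilde e^\top$. Moreover, $\operatorname{div}(\Gamma J\mu_{s_0})=0$ on $U$.* (Proof in Appendix A.4.)

Wherever the stress has rank two, it is thus carried by two families of straight bars that cross without exchanging force.

### 3.3 Straight Bars Cannot Balance

If bars never exchange force, we can replace every compression by a tension and keep equilibrium. But an unloaded finite structure cannot be entirely in tension, an observation that goes back to Maxwell [13]. The following lemma makes this precise, allowing infinitely many crossing regions and an arbitrary measure.

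**Lemma 11 (No self-stress of crossing bars).** *Let $\mu$ be a finite measure on $\mathbb R^2$. Let $A,B$ be smooth, $\mu$-integrable, symmetric matrix fields with $\operatorname{div}((B-A)\mu)=0$. Suppose that:*

- *$U=\{u\in\operatorname{supp}\mu:\det(B-A)\ne0\}$ is open;*
- *$\operatorname{div}(A\mu)=0$ on $U$;*
- *on each component of $U$, $A=\alpha\,ee^\top$ and $B=\beta\,\tilde e\tilde e^\top$, with scalar functions $\alpha,\beta$ and constant unit vectors $e,\tilde e$.*

*Then $A=B$ on $\operatorname{supp}\mu$.* (Proof in Appendix A.5.)

**Proof of Theorem 4.** For each $s_0$, Lemma 10 and (3) let us apply Lemma 11 to $\mu_{s_0}$, $A=\Gamma J$ and $B=\tilde\Gamma J$. Hence $\Gamma(s,u)=\tilde\Gamma(s,u)$ whenever $u\in\operatorname{supp}\mu_s=b(s,\operatorname{supp}\nu)$.

Set $G=\tilde b(0,\cdot)^{-1}\circ b(0,\cdot)$. Since the worlds share $\mu_0$, we have $G_\#\nu=\tilde\nu$. For $\varepsilon\in\operatorname{supp}\nu$, both $t\mapsto b(ts,\varepsilon)$ and $t\mapsto\tilde b(ts,G\varepsilon)$ solve
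$$\dot u=\tilde\Gamma(ts,u)\,s,\qquad u(0)=b(0,\varepsilon).$$
They therefore agree at $t=1$. ∎

## 4 Conclusion

**In the plane, separate channels determine the coupling.** The assumption that makes residual reuse approximately right in [1] makes counterfactuals exactly identifiable for the worlds of Definition 1. The interaction ratio of [1], which measures the error of residual reuse, is then also determined by factual laws. Their minimax theorem remains correct, and Proposition 3 shows that a floor of the same order persists in our class from dimension three onward.

**Limitations.** Theorem 4 uses observed positions, sources throughout the plane, and arbitrarily short transitions. For periodic currents, one cell of sources suffices. The theorem does not cover the particular current simulated on the title page of [1], which varies in time and has more than two random parameters. Corollary 5 gives neither a rate nor an efficient algorithm, and we report no experiments.

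**Open directions.** We do not know whether Theorem 4 extends to compressible currents, to unsteady currents, or to a boat with only one speed. The optimal sample-size rate in Corollary 5 is also open.

## Appendix A. Proofs

### A.1 Proofs of Propositions 2 and 3

**Proposition 2.** Let $\varphi_t$ be the flow of $a+b$. The flow of $a+b(-\,\cdot)$ is $s\mapsto-\varphi_{-t}(-s)$. By homogeneity, it suffices to show that $\varphi_h(0)$ and $-\varphi_{-h}(0)$ have the same law.

For a probability density $g$ and a bounded function $f$, volume preservation gives
$$\int g(\varphi_h(x))\,f(\varphi_h(x)-x)\,dx=\int g(y)\,f(y-\varphi_{-h}(y))\,dy .$$
Take expectations. By homogeneity, the left side becomes $\mathbb E\int g(x+\varphi_h(0))f(\varphi_h(0))\,dx=\mathbb Ef(\varphi_h(0))$. The right side becomes $\mathbb Ef(-\varphi_{-h}(0))$. ∎

**Proposition 3(i).** Both fields satisfy Definition 1. They are homogeneous because the law of $\varepsilon$ is invariant under rotations of $\zeta$. Since $b_-(s)=b_+(-s)$, Proposition 2 gives equal factual laws.

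Write $\operatorname{sinc}x=\sin x/x$. From source $0$, under action $a_1e_1$, the complex coordinate of the outcome is
$$h\,e^{\pm i\omega h/2}\operatorname{sinc}(\omega h/2)\,\zeta,\qquad \omega=a_1+\varepsilon_1 .$$
Let $X$ and $X'$ be its values for $a_1=-1$ and $a_1=1$. Then $X'=e^{\pm ih}\kappa X$, where $\kappa$ is a real function of $\varepsilon_1$, and $\varepsilon_1$ is read from the first coordinate of the observed outcome.

The estimator's input has the same law in both worlds, and the two possible targets are at distance $2\sin h\,|\kappa X|$. The average of the two risks is therefore at least $\sin^2h\;\mathbb E|X'|^2$. Since $|\omega|\le2$,
$$\mathbb E|X'|^2\ge h^2\operatorname{sinc}^2(h)\,\mathbb E|\zeta|^2=\frac{2\sin^2h}{d+2}.$$

**Proposition 3(ii).** Take $b_\pm=(0,g(\varepsilon_1\pm s_1))$, with $\varepsilon_1$ uniform on $[0,2\pi]$ and $g(x)=\sin x+\frac12\sin2x$. Proposition 2 applies. The second coordinate of $Y_h(0,e_1)-Y_h(0,0)$ is $\pm\frac{h^2}2g'(\varepsilon_1)+O(h^3)$. Since $\mathbb E\,g'(\varepsilon_1)^3=\frac34$, its third moments in the two worlds have opposite signs for small $h$. ∎

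### A.2 Proofs of Lemmas 6, 7 and 8

**Lemma 6.** We have $V_h=\int_0^1b(Y_{\tau h},\varepsilon)\,d\tau$. This is smooth in $(h,\varepsilon)$, with
$$\partial_h^kV_h\big|_{h=0}=\frac1{k+1}\big((a+b)\cdot\nabla_s\big)^kb .$$
Define $\langle q_k,f\rangle=\frac1{k!}\mathbb E\,\partial_h^kf(V_h)|_{h=0}$, a polynomial in $a$ of degree at most $k$.

For $|\varepsilon|\ge1$, (W2) and (W3) give $|b(s,\varepsilon)|\ge|\varepsilon|/L-L$ and $|V_h-b(s,\varepsilon)|\le Ch|\varepsilon|^2$. So there are $R,c>0$ such that $f(V_h)=0$ whenever $R\le|\varepsilon|\le c/h$. The event $|\varepsilon|>c/h$ has probability $o(h^4)$, by the fourth moment. On $|\varepsilon|\le R$, Taylor's formula holds uniformly. ∎

**Lemma 7.** Parametrize events by $u_0=b(s,\varepsilon)$, and let $K=\partial Y_h/\partial u_0$. Since $V_0=u_0$, the $q_k$ are, near $u$, the Taylor coefficients in $h$ of the local density $p_h$ defined by
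$$p_h(V_h(u_0))=\frac{h^2\mu(s,u_0)}{\det K}.\tag{6}$$

Write $u_t=b(Y_t,\varepsilon)$, and let $\Phi(h,t)$ be the propagator of $\dot x=\Gamma(Y_t,u_t)x$. Variation of constants gives
$$K=\int_0^h\Phi(h,t)Q(t)\,dt,\qquad Q(t)=D_\varepsilon b(Y_t,\varepsilon)\,D_\varepsilon b(s,\varepsilon)^{-1}.$$
Differentiating $D_sb=\Gamma(s,b)$ in $\varepsilon$ shows that $\dot Q=SQ$, where $S_{ik}=\sum_j\partial_{u_k}\Gamma_{ij}\,\dot Y_j$.

At $u_0=u$ the boat stays at $s$. Hence $V_h=u$, $Q=I$ and $K=\int_0^he^{t\Gamma}dt$. The eigenvalues of $\Gamma$ are $\pm\lambda$, with $\lambda^2=-W$, so $\det K=h^2(1-Wh^2/12+O(h^4))$. This proves (4).

For (5), use an eigenbasis $e_1,e_2$ of $\Gamma(s,u)$, with eigenvalues $\lambda,-\lambda$, for both $s$ and $u$. If $\lambda$ is imaginary, extend all derivatives complex-linearly. A prime denotes the derivative in $u_0$, at $u$, in direction $e_1$. Put
$$w(t)=\int_0^te^{\lambda\tau}d\tau,\qquad Z(t)=\int_t^hw(\tau)\,d\tau,$$
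$$\alpha=\partial_{s_1}\Gamma_{11},\qquad\beta=\partial_{u_1}\Gamma_{11},\qquad\theta=\partial_{u_1}\Gamma_{11}+\partial_{u_2}\Gamma_{21}.$$
Then $Y_t'=w(t)e_1$ and $u_t'=\dot Y_t'=e^{\lambda t}e_1$. Using $\Gamma_{22}=-\Gamma_{11}$, we obtain
$$\Phi_{11}'=e^{\lambda(h-t)}\big[\alpha Z(t)+\beta(w(h)-w(t))\big],\qquad Q_{11}'=\beta w(t),$$
$$\Phi_{22}'=-e^{-\lambda(h-t)}\big[\alpha Z(t)+\beta(w(h)-w(t))\big],\qquad Q_{22}'=(\theta-\beta)w(t).$$

Since $K$ is diagonal at $u_0=u$, only these entries affect $(\log\det K)'$. Let $\langle\cdot\rangle_\pm$ denote the average over $t\in[0,h]$ with weight proportional to $e^{\mp\lambda t}$. Then
$$\frac{K_{11}'}{K_{11}}=\alpha\langle Z\rangle_++\beta w(h),\qquad \frac{K_{22}'}{K_{22}}=-\alpha\langle Z\rangle_--\beta w(h)+\theta\langle w\rangle_- .$$
The terms in $\beta$ cancel in the sum. Also $\langle w\rangle_-=w(h)/2$, because $\dot w=e^{\lambda t}$.

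The two normalized weights differ by $\lambda(h-2t)/h+O(h^2)$. Integrating by parts,
$$\langle Z\rangle_+-\langle Z\rangle_-=\frac\lambda h\int_0^ht(h-t)w(t)\,dt+O(h^5)=\frac{\lambda h^3}{12}+\frac{\lambda^2h^4}{40}+O(h^5).$$
We have $V_h'=w(h)e_1/h$ and $h/w(h)=1-\lambda h/2+O(h^2)$. Differentiating the logarithm of (6) therefore gives
$$\partial_1\log p_h(u)=\frac h{w(h)}\partial_{u_1}\log\mu-\frac h2\theta-\alpha\lambda\Big(\frac{h^3}{12}-\frac{\lambda h^4}{60}\Big)+O(h^5).$$

Finally, substitute three identities:

- $\theta=-\partial_{s_1}\log\mu-\lambda\,\partial_{u_1}\log\mu$, by (3);
- $\partial_{s_1}W=-2\lambda\alpha$;
- $h/w(h)+\lambda h/2=\frac{\lambda h}2\coth\frac{\lambda h}2$.

The result is the $e_1$ component of (5). The other component follows on replacing $\lambda$ by $-\lambda$. ∎

**Lemma 8.** The two worlds share $q_0,\dots,q_4$ at every action. By the definition of $q_2$, we can write $q_2(s,a)=\sum_{|j|\le2}a^j\mathcal L_j\mu_s$. Here $j$ is a multi-index, and the $\mathcal L_j$ are linear differential operators in $u$ whose smooth coefficients do not depend on $\nu$.

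By (4), the operator $\sum_j(-u)^j\mathcal L_j$ acts on every smooth positive density as multiplication by $W/12$. A differential operator is determined by its action on such densities. Hence, for arbitrary $\nu$,
$$W\mu_s=12\sum_j(-u)^j\mathcal L_j\mu_s .$$
The right side is determined by the coefficients of $q_2$. Thus $W\mu_s=\tilde W\mu_s$, and $W=\tilde W$ on the support by continuity.

Near a regular point, the worlds now share both $\mu$ and $W$. Subtracting their versions of (5) leaves $H^\top\nabla_sW=0$. ∎

### A.3 Proof of Lemma 9

Let $\hat N(s,\xi)=\int e^{i\xi\cdot u}H(s,u)\,\mu_s(du)$. This is continuous in $s$. It is Lipschitz in $\xi$, uniformly in $s$, because $H$ grows at most linearly in $u$ and the second moments of $\mu_s$ are bounded.

Equation (3) gives $\xi^\top\hat N=0$, and $\hat N$ is traceless. For $\xi\ne0$, it follows that $\hat N=g(s,\xi)\,\xi^\perp\xi^\top$ with a scalar $g$.

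Each realization of the current satisfies
$$\operatorname{curl}_s\big(e^{i\xi\cdot b}\,\nabla_s(\xi^\perp\!\cdot b)\big)=i|\xi|^2e^{i\xi\cdot b}\det D_sb .$$
Take expectations, as distributions in $s$, and subtract the identities for the two worlds. The right sides cancel by Lemma 8, leaving $\operatorname{curl}_s(g\xi)=0$. This is the Fourier form of John's ultrahyperbolic equation [12]. It says that $\hat N(\cdot,\xi)$ is constant on lines parallel to $\xi^\perp$.

Fix $s,s'$ and $\xi\ne0$, and take $\xi'$ not parallel to $\xi$. The lines $s+\mathbb R\xi^\perp$ and $s'+\mathbb R\xi'^\perp$ meet at some point $s''$. Therefore
$$\|\hat N(s,\xi)-\hat N(s',\xi')\|=\|\hat N(s'',\xi)-\hat N(s'',\xi')\|\le C|\xi-\xi'|.$$
Letting $\xi'\to\xi$ gives $\hat N(s,\xi)=\hat N(s',\xi)$. Continuity extends this to $\xi=0$. ∎

### A.4 Proof of Lemma 10

**Step 1: smooth densities.** Near a point of $U$, the equation $\operatorname{div}(H\mu_{s_0})=0$ takes the form $\nabla\mu_{s_0}=c\,\mu_{s_0}$, with $c$ smooth. Bootstrapping in local Sobolev spaces shows that $\mu_{s_0}$ has a smooth density. Integrating along segments shows that, on a small disk, this density is either positive or identically zero. It is positive, since the center lies in the support.

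Thus $U$ is open, and $N=n(u)\,du$ on $U$, with $n$ smooth and invertible.

For any $s$, Lemma 9 gives $H(s,\cdot)\mu_s=n\,du$ on $U$. Comparing absolutely continuous parts, $Hn^{-1}$ is a positive multiple of the identity for almost every $u\in U$. By continuity,
$$H=r\,n\ \text{ on }\mathbb R^2\times U,\qquad r(s,\cdot)\,\mu_s=du\ \text{ on }U,$$
where $r\ge0$ is smooth and positive on a dense set. The set $\Omega=\{r>0\}$ is exactly the set of regular points in $\mathbb R^2\times U$. It contains $\{s_0\}\times U$, and $H$ is invertible on it.

**Step 2: the determinant vanishes.** Lemma 8 gives $\nabla_s(W^2)=0$ on $\Omega$, hence on $\mathbb R^2\times U$. So $W=W(u)$ there.

Suppose $W$ is nonzero somewhere in $U$. Choose $\phi\in C_c^\infty(U)$ with $\phi W\ge0$ and $\phi W\not\equiv0$. The function $\Psi(u)=\int_{-\infty}^{u_1}\phi(t,u_2)\,dt$ is bounded, and
$$\phi(b)\det D_sb=\operatorname{curl}_s\big(\Psi(b)\nabla_sb_2\big).$$
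Stokes' theorem and (W2) give
$$\int_{|s|<R}\int\phi W\,d\mu_s\,ds=O(R).$$
However, $r$ is bounded on $\mathbb R^2\times\operatorname{supp}\phi$, say by $\bar r$. The inner integral is therefore at least $\bar r^{-1}\int\phi W\,du>0$ for every $s$. The double integral then grows at least as $R^2$, a contradiction.

Hence $W=\tilde W=0$ on $\Omega$. There $\Gamma$ and $\tilde\Gamma$ are nilpotent and have an invertible difference, so
$$\Gamma=\gamma\,e(e^\perp)^\top,\qquad\tilde\Gamma=\tilde\gamma\,\tilde e(\tilde e^\perp)^\top,$$
with $\gamma\tilde\gamma\neq0$ and with nonparallel unit vectors $e,\tilde e$.

**Step 3: the current is constant along entire lines.** This step is the familiar ruling argument for developable surfaces [14]. Let $(s,u)\in\Omega$ have label $\varepsilon$, and put $\Lambda=\{x:b(x,\varepsilon)=u\}$. Regularity depends only on the label, so $(x,u)\in\Omega$ for every $x\in\Lambda$.

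Near such an $x$, the matrix $D_sb(\cdot,\varepsilon)$ has rank one, and its kernel equals its range. By the constant rank theorem, $b(\cdot,\varepsilon)$ locally maps onto a smooth curve, and $\Lambda$ is locally a smooth curve. The tangent to $\Lambda$ is the kernel. The range is the tangent to the image curve at the fixed point $u$. So $\Lambda$ is locally straight. Since it is also closed, it contains the whole line $s+\mathbb Re$.

**Step 4: the directions are locally constant.** Since $\Gamma\ne0$, there is a nearby $x$ with $u^*=b(x,\varepsilon)\ne u$ and $(x,u^*)\in\Omega$. Its line is disjoint from $s+\mathbb Re$, hence parallel to it.

Consider any $(s',u')\in\Omega$ whose label satisfies $2L|\varepsilon'-\varepsilon|<|u^*-u|$. If its line had another direction, it would cross both of these lines. Applying (W3) at the two crossings would give
$$|u^*-u|\le|u^*-u'|+|u'-u|\le2L|\varepsilon'-\varepsilon|,$$
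which is impossible. So the direction of $e$ is locally constant on $\Omega$. The same argument applies to $\tilde e$.

**Step 5: each family is in equilibrium.** By (3), $\operatorname{div}(\mu\Gamma)=\operatorname{div}(\mu\tilde\Gamma)$ on $\Omega$. The left side is a multiple of $e^\perp$, and the right side is a multiple of $\tilde e^\perp$. Both therefore vanish. Finally, $\Gamma J=\gamma\,ee^\top$ and $\tilde\Gamma J=\tilde\gamma\,\tilde e\tilde e^\top$. Restricting to $s=s_0$ proves the lemma. ∎

### A.5 Proof of Lemma 11

We first record a fact about zero sets.

**(∗)** *If $F$ is a locally Lipschitz matrix field on an open set, and $\operatorname{div}(F\mu)=0$ on $\{F\ne0\}$, then $\operatorname{div}(F\mu)=0$ on the whole open set.*

To see this, work near the support of a test function. Multiply that function by a smooth cutoff that vanishes within distance $\delta$ of $\{F=0\}$, equals one beyond distance $3\delta$, and has gradient $O(1/\delta)$. Where the cutoff differs from one, $\|F\|=O(\delta)$. The resulting error is at most a constant times the $\mu$-measure of the points in the support with $0<\operatorname{dist}(u,\{F=0\})\le3\delta$. This tends to zero with $\delta$.

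**Turning compression into tension.** On a component of $U$,
$$\det(B-A)=-\alpha\beta\det(e,\tilde e)^2\ne0 .$$
A boundary point of this component lies in $\operatorname{supp}\mu\setminus U$, so the determinant vanishes there. Hence $A=0$ or $B=0$ at that point. Such points are dense in $\partial U$, so the same conclusion holds on all of $\partial U$.

Write $|A|=(A^2)^{1/2}$, which is a Lipschitz function of a symmetric matrix. Define
$$P=\begin{cases}|A|+|B|&\text{on }U,\\ |B-A|&\text{off }U.\end{cases}$$
The two formulas agree on $\partial U$. Thus $P$ is locally Lipschitz, positive semidefinite and $\mu$-integrable.

**Equilibrium is preserved.** We claim that $\operatorname{div}(P\mu)=0$. By (∗), it suffices to check this near each $u_0\in\operatorname{supp}\mu$ with $P(u_0)\ne0$.

If $u_0\in U$, then locally $P=\pm A\pm B$, and both $A\mu$ and $B\mu$ are divergence-free.

Otherwise, $B-A$ has rank one at $u_0$. Replacing $(A,B)$ by $(-A,-B)$ if necessary, assume that its trace is positive on a small disk $\mathcal O$ around $u_0$. Then $P=B-A$ on $\mathcal O\cap\operatorname{supp}\mu\setminus U$. This proves the claim near $u_0$ unless $u_0\in\partial U$.

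If $u_0\in\partial U$, exactly one of $A(u_0)$ and $B(u_0)$ vanishes. Replacing $(A,B)$ by $(-B,-A)$ if necessary, assume it is $A(u_0)$. Shrink $\mathcal O$ so that $\operatorname{tr}B>0$ on it. Then $A=0$ on $\mathcal O\cap\partial U$, and on $\mathcal O\cap\operatorname{supp}\mu$,
$$P=(B-A)+F,\qquad F=(|A|+A)\,\mathbf 1_U .$$
The field $F$ is Lipschitz on $\mathcal O$. It equals $2A$ on the open set $\{F\ne0\}\subset U$. By (∗), $\operatorname{div}(F\mu)=0$ on $\mathcal O$, which proves the claim.

**Pure tension is impossible.** Let $\chi\in C_c^\infty$ equal one near the origin. Test column $j$ of $P\mu$ against $u_j\chi(u/R)$, and sum over $j$. As $R\to\infty$, dominated convergence gives $\int\operatorname{tr}P\,d\mu=0$. Since $P$ is continuous and positive semidefinite, it vanishes on $\operatorname{supp}\mu$. Therefore $A=B$ there. ∎

### A.6 Proof of Corollary 5

The lower bound is Proposition 3(i), since both of its worlds belong to $\mathcal C_d$.

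For $d=2$, fix the query $(s,a,a')$. The class $\mathcal C_2$ is compact under locally uniform convergence of all derivatives of $b$ and weak convergence of $\nu$. Let $P_M$ be the law of one logged transition. The map $M\mapsto P_M$ is weakly continuous, so these laws form a tight family. The empirical law therefore converges to $P_M$ in bounded-Lipschitz distance, in probability and uniformly over $M$.

On the unit disk, $D_\varepsilon V_h=D_\varepsilon b(s,\cdot)+O(h)$, uniformly over the class. By (W3), there is $h_*\in(0,1]$ such that $\varepsilon\mapsto Y_h(s,a)$ is injective on this disk for every world in the class and every $0<h\le h_*$.

**The estimator.** Choose $\hat M$ whose law $P_{\hat M}$ minimizes the distance to the empirical law, to within $1/n$. Choose $\hat\varepsilon$ in the unit disk whose outcome under $\hat M$ is closest to the observed outcome, to within $1/n$. Return the outcome of $a'$ under $(\hat M,\hat\varepsilon)$. Making both choices from countable dense sets ensures measurability.

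**Uniform consistency.** The errors are uniformly bounded. Suppose the worst-case risk does not tend to zero. Then, along a subsequence, there are worlds $M_n\to M=(b,\nu)$ in which the error exceeds a fixed positive constant with probability bounded away from zero. Since $\nu_n\to\nu$, the distance from the query disturbance $\varepsilon_n$ to $\operatorname{supp}\nu$ tends to zero in probability.

By compactness, we can select realizations with error bounded below and with
$$P_{\hat M_n}\to P_M,\qquad\hat M_n\to\tilde M,\qquad\varepsilon_n\to\varepsilon\in\operatorname{supp}\nu,\qquad\hat\varepsilon_n\to\tilde\varepsilon .$$
Thus $P_{\tilde M}=P_M$. Full support of the design and continuity give equality of all the factual laws required by Theorem 4.

Under $\tilde M$, the label $G\varepsilon$ lies in the unit disk and reproduces the limiting observed outcome. By the near-minimality of $\hat\varepsilon_n$, so does $\tilde\varepsilon$. Injectivity gives $\tilde\varepsilon=G\varepsilon$. By (2), the counterfactual errors then tend to zero, a contradiction. ∎
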